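# The robust NTK in high dimension: exact limit, implicit ridge, and label leakage

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust neural tangent kernel (NTK) is the NTK evaluated at the worst-case adversarial examples of a network at initialization. Wu et al. (2024) use it to state generalization bounds and to score architectures. Each of its entries depends on the exact solutions of two nonconvex problems, and the kernel itself has not been determined. We find its limit as the width and then the input dimension grow, at any fixed attack radius, for residual fully-connected networks with Lipschitz activations. The inner product of two worst-case examples concentrates at the solution of one scalar equation. This has two consequences. First, the adversary adds a multiple of the identity to the kernel exactly when the radius exceeds an architecture-dependent threshold, which is zero for ReLU. Second, the adversary writes the labels into the kernel: for monotone activations, the complexity $\boldsymbol y^\top \boldsymbol K^{-1}\boldsymbol y$ of the limit is bounded independently of the sample size, for every labeling. Generalization bounds in terms of this quantity therefore fail.

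## 1 Introduction

The NTK (Jacot et al., 2018) makes it possible to assess an architecture without training it. For standard training, the test error of a wide network is controlled by $\sqrt{\boldsymbol y^\top \boldsymbol K^{-1}\boldsymbol y/N}$ (Cao & Gu, 2019). The matrix $\boldsymbol K$ is an explicit function of the inner products of the $N$ inputs.

Wu et al. (2024) carry this program over to robust neural architecture search (NAS). They move each input to its worst-case perturbation for the untrained network and evaluate the NTK there. They state bounds on the clean and robust errors in terms of mixtures of such kernels, and they bound a minimum eigenvalue by treating the perturbations as arbitrary short vectors.

The perturbations have much more structure than this. All of them optimize the same random function, with a sign set by the label. This raises two questions. *What does the robust NTK converge to? Which of its properties come from the data, and which are put there by the adversary?*

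Our contributions are the following.

- We determine the high-dimensional limit of the robust NTK and of its mixture with the clean NTK (Theorem 1). The result concerns the exact global adversary and does not linearize the network in its input.
- We show that the limit contains a ridge term, which is the best lower bound on its minimum eigenvalue that holds for all data sets. We find exactly when this term is positive (Theorem 2).
- We prove that worst-case examples reveal their labels to a single linear classifier, and we compute the margin (Theorem 3). It follows that both inequalities in Theorem 1 of Wu et al. (2024) are false as stated (Corollary 1).

## 2 Related work

**NTK and robustness.** Tsilivis & Kempe (2022), Fu & Wang (2023) and Hou (2026) use the NTK to study attacks, adversarial training and adversarial risk. To our knowledge, the only previous theoretical results on the kernel considered here are those of Wu et al. (2024).

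**Attacks on random networks.** Gradient methods flip the sign of a random network with a small perturbation (Daniely & Schacham, 2020; Bartlett et al., 2021; Montanari & Wu, 2022). These results treat one input at a time and do not locate the optimal perturbation. Kurakin et al. (2017) observed that attacks can leak labels. Zhang et al. (2022) proved that one-step adversarial noises of random two-layer ReLU networks are linearly separable, as are the perturbed inputs in sufficiently high dimension. Theorem 3(a) is a counterpart of their result for the global adversary, at any depth and with the exact margin.

**Spin glasses.** As a function of its input, a wide random network is a spherical spin glass. Winer & Hanin (2025) study this landscape by the replica method. We use the ground-state formula of Chen & Sen (2017).

Our fixed-point equation has the same form as the one in their disorder chaos theorem. That theorem concerns even, rapidly decaying mixtures whose disorder is partly resampled. Here odd terms are present, the coefficients may decay polynomially, and the two problems have different domains but the same disorder up to sign. Our proof takes a different route. It borrows the uniform concentration method of Subag (2018), also used by Huang & Sellke (2023), and the idea of passing between noise levels through positive Hermite expansions (Chatterjee, 2008; Eldan, 2020).

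## 3 The robust NTK in high dimension

### 3.1 Problem setting

Inputs lie on the unit sphere $\mathcal S\subset\mathbb R^d$ and labels lie in $\{\pm1\}$. We use the residual fully-connected networks of Wu et al. (2024):
$$
f_1=\sigma_1(W_1x),\qquad f_l=\tfrac1L\sigma_l(W_lf_{l-1})+\alpha_{l-1}f_{l-1}\quad(2\le l\le L-1),\qquad f(x)=\langle w_L,f_{L-1}\rangle .
$$
The width is $m$, each $\alpha_l\in\{0,1\}$, and the weights are independent $\mathcal N(0,1/m)$. An activation acts on a coordinate $z$ as $m^{-1/2}\sigma_l(m^{1/2}z)$. This convention changes nothing for ReLU or LeakyReLU, and it keeps smooth activations from becoming affine at infinite width.

**Assumption 1.** The activations are Lipschitz and nonconstant, and at least one is not affine.

As $m\to\infty$, the inner product $\langle f_{L-1}(x),f_{L-1}(x')\rangle$ and the NTK converge to functions of $\langle x,x'\rangle$, which we call $\xi$ and $\Theta$. We use the following standard properties (see Appendix A).

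- The functions $\xi$ and $\Theta-\xi$ are power series with nonnegative, summable coefficients. Moreover $\xi'(1)<\infty$, and $\xi$ is not a polynomial.
- If the activations are monotone, then $\xi'(0)>0$.
- If some layer uses ReLU or LeakyReLU, then $\xi''(1)=\infty$. If every $\sigma_l'$ is Lipschitz, then $\xi''(1)<\infty$.

Fix a radius $0<\rho<\sqrt2$ and set
$$c=1-\rho^2/2,\qquad R=1-c^2=\rho^2-\rho^4/4 .$$
The $\rho$-neighborhood of $x$ in $\mathcal S$ is the cap $\mathcal C(x)=\{z\in\mathcal S:\langle z,x\rangle\ge c\}$. The cross-entropy loss is decreasing in $yf$, so the worst-case example is
$$\hat x=\arg\max_{z\in\mathcal C(x)}\,-yf(z).$$
These points converge jointly in law as $m\to\infty$ (Lemma 1). Except in Corollary 1, $\hat x$ denotes the limit.

For data $(x_i,y_i)_{i\le N}$, write $s_{ij}=\langle x_i,x_j\rangle$. The data are *$s_0$-separated* if $|s_{ij}|\le s_0<1$ for all $i\ne j$. For $\beta\in[0,1]$, the mixed kernel of Wu et al. (2024) is
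$$
\boldsymbol K_{\rm all}^{(i,j)}=(1-\beta)^2\Theta(s_{ij})+\beta(1-\beta)\big[\Theta(\langle x_i,\hat x_j\rangle)+\Theta(\langle \hat x_i,x_j\rangle)\big]+\beta^2\Theta(\langle\hat x_i,\hat x_j\rangle).
$$
The case $\beta=1$ is the robust NTK $\hat{\boldsymbol K}_\rho$.

**Definition 1** (Susceptibility). Let $\psi$ be a power series with nonnegative coefficients and $\psi'(r)<\infty$. Put $\mathcal E(\psi,0)=0$, and for $r>0$ put
$$
\mathcal E(\psi,r)=\inf_\phi\ \frac12\Big[\psi'(0)\phi(0)+\int_0^r\Big(\psi''(a)\phi(a)+\frac1{\phi(a)}\Big)da\Big].\tag{1}
$$
The infimum is over positive, nonincreasing, concave functions on $[0,r)$, which we call *admissible*. For $\zeta(a)=\xi(c^2+a)$, the problem $\mathcal E(\zeta,R)$ has a unique minimizer $\phi$. The *susceptibility* is $\chi=\phi(0)$.

**Definition 2** (Adversarial overlap). Let $t_*\in(c^2,1]$ be the smallest nonnegative solution of $t=c^2+\chi^2\xi'(t)$. For $s,\tau\in[-1,1]$, let $T(s,\tau)$ be the unique solution in $[-t_*,t_*]$ of
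$$
T=c^2s+\tau\chi^2\xi'(T).\tag{2}
$$

Lemma 3 justifies both definitions and shows that
$$R/\xi'(1)\le\chi^2\le R/\xi'(c^2).\tag{3}$$

### 3.2 Limit of the kernel

**Theorem 1** (Limit of the robust NTK). *Let Assumption 1 hold and fix $s_0<1$. As $d\to\infty$,*
$$
\langle\hat x,\hat x'\rangle-T(s,yy')\to0,\qquad \langle x,\hat x'\rangle-cs\to0,\qquad\langle x,\hat x\rangle\to c
$$
*in $L^2$, uniformly over $(x,y)$ and $(x',y')$ with $s=\langle x,x'\rangle\in[-s_0,s_0]$.*

*Consequently, for $s_0$-separated data of any size, $\max_{i,j}\mathbb E|\boldsymbol K_{\rm all}^{(i,j)}-\boldsymbol K_\infty^{(i,j)}|^2\to0$, where*
$$
\boldsymbol K_\infty^{(i,j)}=(1-\beta)^2\Theta(s_{ij})+2\beta(1-\beta)\Theta(cs_{ij})+\beta^2\Theta\big(T(s_{ij},y_iy_j)\big)+\beta^2\lambda_\rho\mathbb 1\{i=j\}
$$
*and $\lambda_\rho=\Theta(1)-\Theta(t_*)$.*

**Remarks:** *a)* For fixed $N$, the convergence holds in operator norm. For arbitrary $N=N(d)$, it holds in the norm $N^{-1}\|\cdot\|_{\rm F}$. It thus determines the Frobenius norm of the kernel, the statistic that Wu et al. (2024) use as a score. *b)* The term $c^2s$ in (2) is what remains of the data. The other term is created by the adversary and carries the factor $yy'$.

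### 3.3 Minimum eigenvalue

**Theorem 2** (Implicit ridge). *Let Assumption 1 hold.*

*(a) Every separated data set has $\lambda_{\min}(\boldsymbol K_\infty)>\beta^2\lambda_\rho$. The infimum of $\lambda_{\min}(\boldsymbol K_\infty)$ over all separated data sets equals $\beta^2\lambda_\rho$.*

*(b) We have $\lambda_\rho>0$ if and only if*
$$(\rho^2-\rho^4/4)\,\xi''(1)>\xi'(1).$$
*When this inequality fails, $\chi^2=R/\xi'(1)$.*

*(c) Let $t_1$ maximize $(t-c^2)/\xi'(t)$ on $[c^2,1]$. If $t_1=1$, or if $(\xi'')^{-1/2}$ is concave on $[t_1,1)$, then $t_*=t_1$ and $\chi^2$ equals this maximum.*

**Remarks:** *a)* One ReLU layer is enough to produce a ridge at every radius. Take two equally labeled inputs at a fixed distance, however small. As $d\to\infty$, their worst-case examples are at distance at least $\sqrt{2(1-t_*)}-o(1)$. For smooth activations, the ridge appears only above a positive critical radius.

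*b)* Suppose $\sigma_1$ is ReLU and the other activations are the identity. Then $\xi'(t)\propto\pi-\arccos t$, and $(\xi'')^{-1/2}\propto(1-t^2)^{1/4}$ is concave. Part (c) gives $t_*=\cos\vartheta$, where $\cos\vartheta-(\pi-\vartheta)\sin\vartheta=c^2$. In particular, $\vartheta\sim\rho^2/\pi$ as $\rho\to0$.

*c)* The eigenvalue bound of Wu et al. (2024, Theorem 2) is nonasymptotic, but it needs $|s_{ij}|+2\rho+\rho^2<1$ and deteriorates with $N$. In the limit, part (a) needs no relation between the radius and the separation, and its bound depends on neither the separation nor $N$.

### 3.4 Label leakage and generalization bounds

**Theorem 3** (Label leakage). *Let Assumption 1 hold and suppose $\xi'(0)>0$.*

*(a) There is a unit vector $\omega$, depending only on the network, with the following property. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $d$ and every $(x,y)$,*
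$$\mathbb P\big(|y\langle\omega,\hat x\rangle-\chi\sqrt{\xi'(0)}|>\epsilon\big)\le e^{-c_\epsilon d}.$$

*(b) For $\beta>0$, every separated set of inputs and every labeling satisfy*
$$
\boldsymbol y^\top\boldsymbol K_\infty^{-1}\boldsymbol y\le\frac1{\beta^2\chi^2\xi'(0)\Theta'(0)}\le\frac{\xi'(1)}{\beta^2R\,\xi'(0)\Theta'(0)}.
$$

**Remarks:** *a)* By part (a), the worst-case examples of exponentially many arbitrarily labeled inputs are linearly separable, with margin of order $\rho$. *b)* For comparison with part (b), orthonormal inputs with balanced labels have clean complexity $N/(\Theta(1)-\Theta(0))$.

Theorem 1 of Wu et al. (2024) bounds the clean error of their algorithm by
$$\tilde{\mathcal O}\Big(L\sqrt{\boldsymbol y^\top\boldsymbol K_{\rm all}^{-1}\boldsymbol y/N}\Big)+\mathcal O\Big(\sqrt{\log(1/\delta)/N}\Big),$$
with no dependence on $d$. It bounds the robust error by the same expression for a kernel $\widetilde{\boldsymbol K}_{\rm all}$, in which the once- and twice-perturbed inputs replace $x_i$ and $\hat x_i$.

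**Corollary 1.** *Consider ReLU networks and $\rho\le1/2$. Let $x$ be uniform on $\mathcal S$ and let $y$ be an independent uniform sign. Take $N$, then $d$, then $m$ sufficiently large. The stated bound on the clean error fails for every fixed $\beta\in(0,1]$. The stated bound on the robust error fails for $\beta=0$.*

**Remarks:** *a)* Every classifier has error $1/2$ on this distribution, so changing the step size or the algorithm cannot repair the bounds. *b)* The proof in Wu et al. (2024) linearizes $f$ at $x$ using a gradient taken partly at $\hat x$. The resulting linear model has access to the label of $x$, whereas the network does not.

## 4 Conclusion

We have determined the high-dimensional limit of the robust NTK. It is the sum of a contracted clean kernel, a label-dependent kernel created by the adversary, and a ridge. A large minimum eigenvalue or a small value of $\boldsymbol y^\top\boldsymbol K^{-1}\boldsymbol y$ can therefore be produced by the attack alone.

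Our results have three limitations. Theorem 1 has no rate, so the spectral statements transfer to $\boldsymbol K_{\rm all}$ only for fixed or slowly growing $N$. We do not determine the twice-perturbed kernel. Finally, we rely on rotation invariance, which excludes convolutional networks and $\ell_\infty$ attacks. The benchmark and the measured correlations of Wu et al. (2024) are unaffected by Corollary 1.

## Contents of the Appendix

- Appendix A fixes notation and recalls the standard facts that we use.
- Appendix B proves Theorem 1.
- Appendix C proves Theorems 2 and 3 and Corollary 1.

## A Symbols and notation

We write $|\cdot|$ for the Euclidean norm and $\xi_p,\Theta_p$ for the coefficients of $\xi,\Theta$. "W.h.p." means with probability tending to one as $d\to\infty$, all other parameters being fixed.

**Kernels.** The infinite-width limits and their Hermite expansions are standard (Daniely et al., 2016; Jacot et al., 2018; Yang, 2020). If a layer receives features with kernel $q$, its activation produces the kernel $\sum_p\mu_p^2(q/q(1))^p$, where $\mu_p$ are the Hermite coefficients of $\sigma_l(\sqrt{q(1)}\,\cdot)$. A skip connection adds $q$ and a constant. The last layer contributes $\xi$ to $\Theta$, and each other layer contributes a series with nonnegative coefficients.

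The properties listed in Section 3.1 follow by induction from four facts:

- A Lipschitz function has $\sum p\mu_p^2<\infty$.
- A Lipschitz polynomial is affine.
- A nonconstant monotone function has $\mu_1\ne0$.
- The sum $\sum p^2\mu_p^2$ is finite if $\sigma_l'$ is Lipschitz, and infinite if $\sigma_l'$ has a jump.

**Gaussian process.** Let $G_p$ be independent $p$-tensors with independent $\mathcal N(0,1/d)$ entries. On the unit ball, define
$$H(z)=\sum_{p\ge0}\sqrt{\xi_p}\,\langle G_p,z^{\otimes p}\rangle,\qquad \mathbb EH(z)H(z')=\xi(\langle z,z'\rangle)/d .$$
Let $Z(x,H)$ be the maximizer of $H$ on $\mathcal C(x)$.

We use the Sudakov–Fernique inequality and Gaussian concentration. The latter says that the maximum of a centered Gaussian process with variances at most $\sigma^2$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-\epsilon^2/2\sigma^2}$.

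## B Proof of the limit of the robust NTK

We first study many equiangular inputs together. This gives a sharp upper bound on the overlap of two maximizers, and its exact value when the two objectives are weakly correlated. An expansion with nonnegative coefficients then extends the exact value to correlations $\pm1$.

### B.1 Some auxiliary lemmas

**Lemma 1** (Infinite width). *For each $x$, the maximizer $Z(x,H)$ is almost surely unique. For fixed $d$ and fixed data, $(\hat x_i)_{i\le N}$ converges in law to $(Z(x_i,-y_iH))_{i\le N}$ as $m\to\infty$.*

*Proof.* Given the hidden layers, $\sqrt m f$ is a centered Gaussian process with covariance $\langle f_{L-1}(x),f_{L-1}(x')\rangle$, which tends to $\xi(\langle x,x'\rangle)$. With probability tending to one, all weight matrices have spectral norm at most $3$. On this event, $f_{L-1}$ has a Lipschitz constant independent of $m$. Kolmogorov's criterion gives tightness, so $\sqrt{m/d}\,f\to H$ in law in $C(\mathcal S)$.

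A cap contains no antipodal pair, so $\operatorname{Var}(H(z)-H(z'))>0$ for distinct $z,z'\in\mathcal C(x)$. A continuous Gaussian process on a compact set with this property has an almost surely unique maximizer (Kim & Pollard, 1990, Lemma 2.6). The argmax is continuous at functions with a unique maximizer, which proves the convergence. ∎

**Lemma 2** (Gaussian estimates).

*(a) Let $\psi,r$ be as in Definition 1. Let $X$ be a centered Gaussian process with covariance $\psi(\langle v,v'\rangle)/d$ on the sphere $|v|^2=r$ of a subspace of bounded codimension. Then $\max X\to\mathcal E(\psi,r)$ in mean and in probability, and $\mathcal E(\psi,r)\le\sqrt{r\psi'(r)}$.*

*(b) For each $\epsilon>0$ there is $\delta>0$ such that, for every fixed $r\le1$, w.h.p. $|H(z)-H(z')|\le\epsilon$ whenever $|z|^2=|z'|^2=r$ and $|z-z'|\le\delta$.*

*(c) There is a constant $C_0$ such that w.h.p. $\sup_{|z|\le3/4}\|\nabla^2H(z)\|_2\le C_0$.*

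*Proof.* (a) The inequality follows by taking $\phi$ constant in (1). For polynomial $\psi$ and $r=1$, the limit is Theorem 1 of Chen & Sen (2017), restated with a Gaussian linear term in Huang & Sellke (2023, Theorem 2.1). It holds for mixtures with odd terms. Those statements require $\inf\phi>0$, which does not change the infimum because one can add a small constant to $\phi$. General $r$ follows by substituting $\psi(r\,\cdot)$ and $\phi(r\,\cdot)/r$.

For a general series, split $\psi=\psi_{\le P}+\psi_{>P}$ by degree. On the sphere,
$$2\big(\psi_{>P}(r)-\psi_{>P}(\langle v,v'\rangle)\big)\le\psi_{>P}'(r)|v-v'|^2.$$
By Sudakov–Fernique, the tail process has expected maximum at most $(r\psi_{>P}'(r))^{1/2}$. This tends to zero as $P\to\infty$, uniformly in $d$. On the variational side, replacing $\phi$ by $\min(\phi,B)$ shows that, for every $B>0$,
$$0\le\mathcal E(\psi,r)-\mathcal E(\psi_{\le P},r)\le\tfrac12\big(r/B+B\psi'_{>P}(r)\big).$$
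Let $P\to\infty$ and then $B\to\infty$. Concentration gives convergence in probability.

(b) Sudakov–Fernique bounds the expected injective norm of $G_p$ by $p^{3/2}$. Hence the part of $H$ of degree at most $P$ is w.h.p. Lipschitz on the ball, with a constant depending only on $P$ and $\xi$. By the tail estimate above, the remainder is w.h.p. at most $\epsilon/4$ in absolute value on the given sphere, for a $P$ that does not depend on $r$.

(c) The expected supremum is at most $\sum_{p\ge2}\sqrt{\xi_p}\,p^{7/2}(3/4)^{p-2}<\infty$. It is the supremum of a Gaussian process with variances $O(1/d)$, so it concentrates. ∎

**Lemma 3** (The variational problem).

*(a) The problem $\mathcal E(\zeta,R)$ has a unique minimizer $\phi$. With $u_0=\sup\{a:\phi(a)=\chi\}$, we have $\chi^2\zeta'(u_0)\le u_0$. Moreover, (3) holds.*

*(b) The number $t_*$ exists and satisfies $t_*\le c^2+u_0$. Also $\chi^2\xi''<1$ on $[0,t_*)$.*

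*(c) The function $T$ is well defined. It is a power series in $(s,\tau)$ with nonnegative coefficients summing to $T(1,1)=t_*$. We have $T(s,0)=c^2s$, and the coefficient of $s^0\tau^1$ is $\chi^2\xi'(0)$.*

*Proof.* (a) Since $\zeta'(0)>0$, a minimizing sequence is uniformly bounded. Helly's theorem and Fatou's lemma give a minimizer. It is positive on $[0,R)$ because it is monotone and $\int1/\phi<\infty$. Strict convexity of $1/\phi$ gives uniqueness.

Optimality under scaling of $\phi$ gives $\int_0^R1/\phi=\mathcal E(\zeta,R)$. Thus $R/\chi\le\mathcal E(\zeta,R)\le\sqrt{R\xi'(1)}$, which is the lower bound in (3).

The function $\phi_\epsilon=\min(\phi,\chi-\epsilon)$ is admissible. As $\epsilon\downarrow0$, the quotient $(\phi-\phi_\epsilon)/\epsilon$ tends boundedly to the indicator of $[0,u_0]$. Dominated convergence and optimality give $-\zeta'(u_0)+u_0/\chi^2\ge0$. This also implies the upper bound in (3).

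(b) The convex function $c^2+\chi^2\xi'(t)-t$ is positive on $[0,c^2]$, and it is nonpositive at $c^2+u_0$ by (a). So its first zero $t_*$ exists. By convexity, its derivative is negative before $t_*$.

(c) By (b), the right side of (2) has derivative of modulus less than one on $(-t_*,t_*)$. This gives uniqueness. For existence, iterate $T_0=0$ and $T_{n+1}=c^2s+\tau\chi^2\xi'(T_n)$. The coefficients of $T_n$ are nonnegative and increase with $n$, and their sum $T_n(1,1)$ is at most $t_*$. Hence $T_n$ converges uniformly on $[-1,1]^2$ to a solution of (2). The remaining claims are read off from (2). ∎

From now on, $\phi$ denotes the minimizer in Lemma 3.

**Lemma 4** (One input). *Let $z=Z(x,H)$. Then $H(z)\to\mathcal E(\zeta,R)$ and $\langle z,x\rangle\to c$ in probability. Moreover, $\langle z-cx,e\rangle\to0$ in $L^2$, uniformly over deterministic unit vectors $e$.*

*Proof.* For $u\in[0,R]$, consider the slice $\{z:\langle z,x\rangle=\sqrt{c^2+u}\}$ of the cap. By Lemma 2(a), the maximum on it tends to $\mathcal E(\zeta(u+\cdot),R-u)$. Since $\phi$ is nonincreasing,
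$$\zeta'(u)\phi(u)\le\zeta'(0)\chi+\int_0^u\zeta''\phi\qquad(u<R).$$
Using $\phi(u+\cdot)$ as a test function therefore gives
$$\mathcal E(\zeta(u+\cdot),R-u)\le\mathcal E(\zeta,R)-\frac{u}{2\chi}.$$
This also holds at $u=R$, where the left side is zero. A finite grid of slices and Lemma 2(b) prove the first two claims.

The law of $z$ is invariant under rotations fixing $x$. Hence $\mathbb E\langle z,e\rangle^2\le1/(d-1)$ for unit $e\perp x$, and the last claim follows. ∎

### B.2 Equiangular inputs

Fix $s\in(0,1)$ and $\tau\in(0,1]$. Let $e_0,\dots,e_{d-1}$ be an orthonormal basis, and let $H_0,\tilde H_1,\tilde H_2,\dots$ be independent copies of $H$. For $1\le i<d$, set
$$
x_i=\sqrt s\,e_0+\sqrt{1-s}\,e_i,\qquad H_i=\sqrt\tau H_0+\sqrt{1-\tau}\,\tilde H_i,\qquad z_i=Z(x_i,H_i),\qquad v_i=z_i-cx_i .
$$
By Lemma 4, $|v_i|^2\to R$ and $\langle z_1,z_2\rangle-c^2s-\langle v_1,v_2\rangle\to0$ in probability. Define
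$$
\eta(a)=\tau\xi(c^2s+a),\qquad\Delta=\zeta-\eta,\qquad\zeta_u(a)=\zeta(u+a)-\zeta(u)-\eta'(u)a,\qquad u_*=T(s,\tau)-c^2s .
$$
The series $\eta$, $\Delta$ and, for $u<R$, $\zeta_u$ have nonnegative coefficients. Also $\Delta'(0)=\xi'(c^2)-\tau\xi'(c^2s)>0$.

Finally, let
$$F(v)=\sqrt\tau\,H_0(c\sqrt s\,e_0+v),\qquad v\perp e_0,\ |v|^2\le R .$$
This process is smooth and has covariance $\eta(\langle v,v'\rangle)/d$. It is the part of the landscape that all the inputs share.

**Lemma 5.** *For every $u\in[0,R]$,*
$$\mathcal E(\eta,u)+\mathcal E(\zeta_u,R-u)\le\mathcal E(\zeta,R),$$
*and the inequality is strict unless $u=u_*$.*

*Proof.* Set $\phi(R)=0$ by convention. Using the two pieces of $\phi$ as test functions gives
$$
2\mathcal E(\eta,u)\le\eta'(0)\chi+\int_0^u\Big(\eta''\phi+\frac1\phi\Big),\qquad
2\mathcal E(\zeta_u,R-u)\le\Delta'(u)\phi(u)+\int_u^R\Big(\zeta''\phi+\frac1\phi\Big).\tag{4}
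$$
The sum of the right sides, minus $2\mathcal E(\zeta,R)$, equals
$$\Delta'(u)\phi(u)-\Delta'(0)\chi-\int_0^u\Delta''\phi\ \le\ -\Delta'(0)\big(\chi-\phi(u)\big)\ \le\ 0 .$$
This proves the inequality.

Suppose equality holds. Then $\phi(u)=\chi$, so $u\le u_0$. The first bound in (4) must also be an equality, so
$$\chi\eta'(u)+u/\chi=2\mathcal E(\eta,u)\le2\sqrt{u\eta'(u)}.$$
Hence $u=\chi^2\eta'(u)$.

The convex function $\chi^2\eta'(a)-a$ is positive at $0$. It is negative at $u_0$, because $\chi^2\eta'(u_0)<\chi^2\zeta'(u_0)\le u_0$. It therefore has exactly one zero in $[0,u_0]$. By (2), $u_*$ is a zero, and $0\le u_*\le\chi^2\xi'(t_*)=t_*-c^2\le u_0$. Thus $u=u_*$. ∎

The next lemma shows that the center of a large cluster of maximizers must have a high value of $F$. Step 2 is the uniform concentration argument of Subag (2018).

**Lemma 6.** *Fix $u\in[0,R]$ and $\epsilon>0$. There are $k\ge2$ and $\delta>0$ such that w.h.p. the following implication holds. If $|\langle v_i,v_j\rangle-u|<\delta$ for all distinct $i,j\le k$, then some $\bar v\perp e_0$ with $|\bar v|^2=u$ satisfies*
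$$
\Big|\bar v-\frac1k\sum_{i\le k}v_i\Big|\le\epsilon,\qquad F(\bar v)\ge\mathcal E(\zeta,R)-\mathcal E(\zeta_u,R-u)-\epsilon .
$$

*Proof.* It suffices to prove this with a fixed multiple of $\epsilon$ in the conclusion. Let $\delta_1\le\min(\epsilon,1)$ be given by Lemma 2(b).

Put $V=\{e_0,\dots,e_k\}^\perp$ and $X_i(v)=H_i(cx_i+v)$ for $v\in V$. Each $X_i$ has covariance $\zeta(\langle v,v'\rangle)/d$. Its cross-covariance with $F$, and with $X_j$ for $j\ne i$, is $\eta(\langle v,v'\rangle)/d$. Hence $k^{-1}\sum_iX_i-F$ has covariance $\Delta(\langle v,v'\rangle)/(kd)$. For large $k$, Lemma 2(a) gives w.h.p.
$$
\max_{\bar v\in V,\ |\bar v|^2=u}\Big(\frac1k\sum_iX_i(\bar v)-F(\bar v)\Big)\le\epsilon.\tag{5}
$$

For such a $\bar v$, call $w_1,\dots,w_k\in V$ a *frame* if they are orthogonal to each other and to $\bar v$, and $|w_i|^2=R-u$. Define
$$Y(\bar v)=\max_{\text{frames}}\ \frac1k\sum_i\big[X_i(\bar v+w_i)-X_i(\bar v)\big].$$
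We claim that, for large $k$, w.h.p.
$$\max_{\bar v}Y(\bar v)\le\mathcal E(\zeta_u,R-u)+4\epsilon.\tag{6}$$
This is trivial for $u=R$. Steps 1 and 2 prove it for $u<R$.

*Step 1: the mean for fixed $\bar v$.* Let $g$ be the projection of $\nabla F(\bar v)$ onto $V\cap\bar v^\perp$. For $w,w'$ in this subspace, both $\langle g,w\rangle$ and $X_i(\bar v+w)-X_i(\bar v)$ have covariance $\eta'(u)\langle w,w'\rangle/d$ with $\langle g,w'\rangle$. The process
$$w\mapsto X_i(\bar v+w)-X_i(\bar v)-\langle g,w\rangle$$
therefore has covariance $\zeta_u(\langle w,w'\rangle)/d$.

Every frame satisfies $|k^{-1}\sum_iw_i|\le k^{-1/2}$, and $\mathbb E|g|\le\sqrt{\xi'(1)}$. Bounding the linear term in this way, and maximizing the rest separately for each $i$, we get
$$\mathbb EY(\bar v)\le\mathcal E(\zeta_u,R-u)+\sqrt{\xi'(1)/k}+o(1).$$
By rotation invariance, this mean does not depend on $\bar v$.

*Step 2: uniformity in $\bar v$.* For a fixed frame, the $k$ increments in the definition of $Y$ are uncorrelated, since all four relevant cross-covariances equal $\eta(u)/d$. Their average has variance at most $\xi(1)/(kd)$. Thus
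$$\mathbb P\big(Y(\bar v)>\mathbb EY(\bar v)+\epsilon\big)\le2\exp\big(-kd\epsilon^2/2\xi(1)\big).$$
Take a $\delta_1$-net of the directions of $\bar v$ with at most $(3/\delta_1)^d$ points. For large $k$, the union bound over this net tends to zero.

Any $\bar v$ is mapped to a point of the net by a rotation of $V$ that is within $\delta_1$ of the identity in operator norm. This rotation maps frames to frames, and it preserves the norms of $cx_i+\bar v$ and $cx_i+\bar v+w_i$. By Lemma 2(b), w.h.p. every such rotation changes $Y$ by at most $2\epsilon$. This proves (6).

*Step 3: application to the maximizers.* Fix $k\ge\epsilon^{-2}$ such that (5) and (6) hold. By Lemma 4, the distance from $v_i$ to $V$ tends to zero in probability. Under the hypothesis of the lemma, the projections of $v_1,\dots,v_k$ onto $V$ therefore have a Gram matrix that is entrywise within $2\delta$ of $u\boldsymbol 1\boldsymbol 1^\top+(R-u)\boldsymbol I$.

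The latter is the Gram matrix of $(\bar v+w_i)_{i\le k}$, for any $\bar v$ and any frame. Two $k$-tuples with close Gram matrices are close after an isometry, uniformly in the dimension, by polar decomposition and continuity of the matrix square root. So for small $\delta$ there are $\bar v$ and a frame with $|v_i-\bar v-w_i|\le\delta_1$ for all $i$.

It follows that $|\bar v-k^{-1}\sum_iv_i|\le2\epsilon$. By Lemma 4, Lemma 2(b), (5) and (6),
$$
\mathcal E(\zeta,R)-\epsilon\le\frac1k\sum_iH_i(z_i)\le\frac1k\sum_iX_i(\bar v+w_i)+\epsilon\le F(\bar v)+\mathcal E(\zeta_u,R-u)+6\epsilon.\qquad∎
$$

**Lemma 7.**

*(a) For all $s\in(0,1)$, $\tau\in(0,1]$ and $\epsilon>0$, w.h.p. $\langle z_1,z_2\rangle\le T(s,\tau)+\epsilon$.*

*(b) There is $\tau_0\in(0,1)$ such that $\langle z_1,z_2\rangle\to T(s,\tau)$ in probability for all $(s,\tau)\in(1/8,1/4)\times(0,\tau_0)$.*

*Proof.* The array $(\langle v_i,v_j\rangle)$ is bounded and positive semidefinite, and its law is invariant under permutations of the indices. Take any subsequence along which its finite-dimensional laws converge.

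The Dovbysh–Sudakov theorem (see Panchenko, 2010) applies to infinite arrays with these properties. It represents the off-diagonal entries of the limit as $\langle h_i,h_j\rangle$, where the $h_i$ are independent samples from a random probability measure $\nu$ on a separable Hilbert space. Almost surely $h_1$ lies in the support of $\nu$. So, given $\nu$ and $h_1$, any finite number of further samples lie arbitrarily close to $h_1$ with positive probability.

(a) Let $u\in[0,R]$ be in the support of the law of $|h_1|^2$. By the last observation and the portmanteau theorem, the hypothesis of Lemma 6 has probability bounded away from zero along the subsequence, for any $k$ and $\delta$.

On the other hand, $\max_{|v|^2=u}F\to\mathcal E(\eta,u)$ in probability. Since $\epsilon$ in Lemma 6 is arbitrary,
$$\mathcal E(\eta,u)\ge\mathcal E(\zeta,R)-\mathcal E(\zeta_u,R-u).$$
Lemma 5 forces $u=u_*$. Thus $|h_i|^2=u_*$ almost surely, and $\langle h_1,h_2\rangle\le u_*$. This holds for every convergent subsequence, which proves (a).

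(b) We first show that, for small $\tau$, all near-maximizers of $F$ on the sphere $|v|^2=u_*$ are close together. Put $\gamma=\frac12\sqrt{\xi'(c^2/8)}$. Since $0<u_*\le\tau\chi^2\xi'(1)$, we can choose $\tau_0$ so that $\sqrt{u_*}\le\min(1/4,\gamma/2C_0)$.

The norm of $\tau^{-1/2}\nabla F(0)$ tends to $\sqrt{\xi'(c^2s)}\ge2\gamma$. By Lemma 2(c), w.h.p. the function $\tau^{-1/2}F$ has Hessian norm at most $C_0$ and gradient norm at least $\gamma$ throughout the ball $|v|^2\le u_*$. Its maximizer $v^\circ$ on this ball then lies on the boundary, where the gradient is $\mu v^\circ$ with $\mu\ge\gamma/\sqrt{u_*}\ge2C_0$.

For $|v|^2=u_*$ we have $\langle v^\circ,v-v^\circ\rangle=-|v-v^\circ|^2/2$. Taylor's theorem gives
$$F(v)\le F(v^\circ)-\tfrac12C_0\sqrt\tau\,|v-v^\circ|^2.\tag{7}$$
Also $F(v^\circ)\to\mathcal E(\eta,u_*)$. By Lemma 5, the point $\bar v$ given by Lemma 6 with $u=u_*$ has $F(\bar v)\ge\mathcal E(\eta,u_*)-\epsilon$. By (7), it is w.h.p. within $O(\sqrt\epsilon)$ of $v^\circ$, with a constant independent of $k$ and $\delta$.

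Now suppose that $\mathbb P(\langle h_1,h_2\rangle<u_*-2\theta)>0$ for some $\theta>0$. Consider the blocks $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. With probability bounded away from zero along the subsequence, all overlaps $\langle v_i,v_j\rangle$ of distinct indices within a block are within $\delta$ of $u_*$, while all overlaps between the blocks are below $u_*-\theta$.

By symmetry, Lemma 6 applies to both blocks with the same $F$. Both block averages are then within $O(\sqrt\epsilon)$ of $v^\circ$, so their inner product is $u_*-O(\sqrt\epsilon)$. For small $\epsilon$ this is a contradiction. Hence $\langle h_1,h_2\rangle=u_*$ almost surely. ∎

### B.3 Proof of Theorem 1

*Proof.* The claims about $\langle x,\hat x'\rangle$ and $\langle x,\hat x\rangle$ follow from Lemma 4. We may assume $s_0>0$.

Let $\langle x,x'\rangle=s$, and let $H'$ be a copy of $H$ whose coefficients have correlation $\tau\in[-1,1]$ with those of $H$. For $\ell=1,2$, put
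$$M_{\ell,d}(s,\tau)=\mathbb E\langle Z(x,H),Z(x',H')\rangle^\ell .$$
By rotation invariance, this depends on the inputs only through $s$. By Lemma 1, the case needed for the theorem is $\tau=yy'$.

*Step 1: a positive expansion.* Take $x$ uniform on $\mathcal S$. The tensor-valued function $(x,H)\mapsto Z(x,H)^{\otimes\ell}$ has $L^2$ norm one. Let $\pi^{(d)}_{j,n}$ be the squared norm of its component of spherical-harmonic degree $j$ in $x$ and Hermite degree $n$ in $H$. The Funk–Hecke and Mehler formulas give
$$M_{\ell,d}(s,\tau)=\sum_{j,n}\pi^{(d)}_{j,n}\,Q_j(s)\,\tau^n,\qquad\pi^{(d)}_{j,n}\ge0,\qquad\sum_{j,n}\pi^{(d)}_{j,n}=1 .$$
Here $Q_j(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,U\big)^j$ is the normalized Gegenbauer polynomial, with $U$ a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

If $|s|\le s_0$ and $|U|\le1/2$, the base of this power has modulus at most some $s_1\in(s_0,1)$. Hence, as in Schoenberg (1942),
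$$\sup_{j,\ |s|\le s_0}|Q_j(s)-s^j|\le\sup_j\big(js_1^{j-1}\big)\,\mathbb E|U|+2\,\mathbb P(|U|>1/2)\to0 .$$
So, uniformly on $[-s_0,s_0]\times[-1,1]$ and for every $s_0<1$,
$$M_{\ell,d}(s,\tau)=\sum_{j,n}\pi^{(d)}_{j,n}s^j\tau^n+o(1).\tag{8}$$

*Step 2: convergence of each coefficient.* By Lemma 3(c), we can write $T^\ell=\sum\pi^*_{j,n}s^j\tau^n$ with $\pi^*_{j,n}\ge0$. Consider any coefficientwise subsequential limit of $\pi^{(d)}$. By (8), dominated convergence and Lemma 7(b), its power series equals $T^\ell$ on the open set $(1/8,1/4)\times(0,\tau_0)$. The two series therefore have the same coefficients. Thus $\pi^{(d)}_{j,n}\to\pi^*_{j,n}$ for all $j,n$.

*Step 3: no mass escapes to high Hermite degree.* Fatou's lemma and (8) give $\liminf M_{1,d}(s_0,1)\ge T(s_0,1)$. By Lemma 7(a), the overlap at $(s_0,1)$ is w.h.p. at most $T(s_0,1)+\epsilon$, for every $\epsilon>0$. A bounded sequence of random variables with both properties converges in probability to $T(s_0,1)$.

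Consequently, for both $\ell=1$ and $\ell=2$,
$$\sum_{j,n}\pi^{(d)}_{j,n}s_0^j\to\sum_{j,n}\pi^*_{j,n}s_0^j .$$
Scheffé's lemma gives $\sum_{j,n}|\pi^{(d)}_{j,n}-\pi^*_{j,n}|s_0^j\to0$. By (8), $M_{\ell,d}\to T^\ell$ uniformly on $[-s_0,s_0]\times[-1,1]$. The mean squared error $M_{2,d}-2TM_{1,d}+T^2$ therefore tends to zero uniformly.

The statement about $\boldsymbol K_{\rm all}$ follows because $\Theta$ is uniformly continuous on $[-1,1]$. On the diagonal, we use $\Theta(T(1,1))+\lambda_\rho=\Theta(1)$. ∎

## C Proofs for the minimum eigenvalue and label leakage

### C.1 An auxiliary lemma

**Lemma 8.** *For each $N$ and $s_0<1$ there is $\gamma_N>0$ such that every $s_0$-separated data set of size $N$ satisfies*
$$\boldsymbol K_\infty\succeq(\gamma_N+\beta^2\lambda_\rho)\boldsymbol I+\beta^2\chi^2\xi'(0)\Theta'(0)\,\boldsymbol y\boldsymbol y^\top .$$

*Proof.* Let $\Xi(s,\tau)=\Theta(T(s,\tau))-\Theta(c^2s)$. Expanding $\Theta$ gives
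$$\boldsymbol K_\infty^{(i,j)}=\sum_p\Theta_p(1-\beta+\beta c^p)^2s_{ij}^p+\beta^2\,\Xi(s_{ij},y_iy_j)+\beta^2\lambda_\rho\mathbb 1\{i=j\}.$$
By Lemma 3(c), the series $\Xi$ has nonnegative coefficients, and its coefficient of $s^0\tau^1$ is $\chi^2\xi'(0)\Theta'(0)$. Every matrix $\big(s_{ij}^p(y_iy_j)^n\big)_{i,j}$ is positive semidefinite, by the Schur product theorem.

Since $\Theta$ is not a polynomial, we can choose $p$ with $\Theta_p>0$ and $Ns_0^p\le1/2$. By Gershgorin's theorem, the $p$-th term of the first sum dominates $\frac12\Theta_pc^{2p}\boldsymbol I$. Discarding all other terms except the ridge and the $s^0\tau^1$ term proves the lemma. ∎

### C.2 Proof of Theorem 2

*Proof.* (a) The lower bound is Lemma 8. For sharpness, take two equally labeled inputs with inner product $s$. The difference between a diagonal and an off-diagonal entry of $\boldsymbol K_\infty$ is an eigenvalue. By continuity of $\Theta$ and $T$, it tends to $\beta^2\lambda_\rho$ as $s\uparrow1$.

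(c) Put $u_1=t_1-c^2$, $\chi_1^2=u_1/\zeta'(u_1)$ and $\Gamma(a)=\zeta'(a)-a/\chi_1^2$. Then $\Gamma\ge0$ on $[0,R]$ and $\Gamma(u_1)=0$. By strict convexity, $\Gamma$ has no other zero there.

Let $\varphi$ be admissible. Using $1/\varphi\ge2/\chi_1-\varphi/\chi_1^2$ and integrating by parts,
$$
\zeta'(0)\varphi(0)+\int_0^{u_1}\Big(\zeta''\varphi+\frac1\varphi\Big)\ge\frac{2u_1}{\chi_1}-\int_0^{u_1}\Gamma\,d\varphi\ge\frac{2u_1}{\chi_1}.
$$
On $[u_1,R)$ we have $\zeta''\varphi+1/\varphi\ge2\sqrt{\zeta''}$.

Both bounds are attained by the function equal to $\chi_1$ up to $u_1$ and to $(\zeta'')^{-1/2}$ afterwards. If $u_1<R$, then $\Gamma'(u_1)=0$, so this function is continuous. It is admissible by the hypothesis. Hence it is the minimizer, and $\chi=\chi_1$. Finally, $t_*-c^2$ is the first zero of $\Gamma$, which is $u_1$.

(b) Since $\Theta$ is strictly increasing on $[0,1]$, we have $\lambda_\rho=0$ exactly when $t_*=1$. If $t_*=1$, then $\chi^2=R/\xi'(1)$, and Lemma 3(b) gives $R\xi''(1)\le\xi'(1)$.

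Conversely, suppose $R\xi''(1)\le\xi'(1)$. The function $\zeta'(a)-a\zeta''(a)$ is decreasing and is nonnegative at $R$. Hence $a/\zeta'(a)$ is maximized at $R$. Part (c) gives $t_*=1$ and $\chi^2=R/\xi'(1)$. ∎

### C.3 Proof of Theorem 3

*Proof.* (a) For $0<|\lambda|<1$, let $H^\lambda=H+\lambda\sqrt{\xi_1}\langle G_1,\cdot\rangle$, where $\xi_1=\xi'(0)$. This is a process of the same type as $H$, with $\xi_1$ replaced by $(1+\lambda)^2\xi_1$. By Lemma 4, its maximum on $\mathcal C(x)$ converges. Using $\phi$ as a test function, the limit is at most
$$\mathcal E(\zeta,R)+\chi\xi_1(\lambda+\lambda^2/2).$$
Let $z=Z(x,H)$. By Gaussian concentration, outside an event of exponentially small probability,
$$
\lambda\sqrt{\xi_1}\langle G_1,z\rangle\le\max_{\mathcal C(x)}H^\lambda-\max_{\mathcal C(x)}H\le\chi\xi_1(\lambda+\lambda^2).
$$
Using both signs of $\lambda$ gives $|\langle G_1,z\rangle-\chi\sqrt{\xi_1}|\le\chi\sqrt{\xi_1}\,|\lambda|$.

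Apply this to $-yH$, whose linear coefficient is $-yG_1$, and take $|\lambda|$ small. Since $|G_1|$ concentrates exponentially at $1$, the vector $\omega=-G_1/|G_1|$ has the stated property.

(b) Put $b=\beta^2\chi^2\xi'(0)\Theta'(0)$, $\boldsymbol a=\boldsymbol K_\infty^{-1}\boldsymbol y$ and $q=\boldsymbol y^\top\boldsymbol a>0$. Lemma 8 gives $q=\boldsymbol a^\top\boldsymbol K_\infty\boldsymbol a\ge bq^2$, so $q\le1/b$. The second inequality follows from (3). ∎

### C.4 Proof of Corollary 1

*Proof.* Fix $N$. The sample is w.h.p. $1/2$-separated. Take $d$ and then $m$ large, and apply Theorem 1, Lemma 8, Theorem 3(b) and Lemma 1. With probability arbitrarily close to one,
$$\lambda_{\min}(\boldsymbol K_{\rm all})\ge\gamma_N/2\qquad\text{and, if }\beta>0,\qquad\boldsymbol y^\top\boldsymbol K_{\rm all}^{-1}\boldsymbol y\le C,$$
where $C$ does not depend on $N$.

The width required by Wu et al. (2024) also depends on $\lambda_{\min}(\widetilde{\boldsymbol K}_{\rm all})$, so we bound this from below. Let $\tilde x_i$ be the twice-perturbed input and put $p_i=(1-\beta)\hat x_i+\beta\tilde x_i$. Keeping only the linear term of $\Theta$ shows that $\widetilde{\boldsymbol K}_{\rm all}$ dominates $\Theta'(0)$ times the Gram matrix of the $p_i$.

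We have $\langle p_i,x_i\rangle\ge1-2\rho^2\ge1/2$. For $j\ne i$, independence gives $\mathbb E\langle p_i,x_j\rangle^2\le1/d$. The $x_j$ are nearly orthonormal, so w.h.p. $\widetilde{\boldsymbol K}_{\rm all}\succeq\Theta'(0)\boldsymbol I/5$. The width condition is therefore met for all large $m$.

For $\beta>0$, the claimed bound on the clean error is thus $\tilde{\mathcal O}(N^{-1/2})$. But the test label is independent of the test input and of the trained network, so the error is half the probability that the output is nonzero. This probability tends to one as $m\to\infty$. Indeed, the prescribed step size is $O(1/m)$ and the parameter gradients are bounded, so $N$ steps change the output by $O(1/m)$, whereas $\sqrt m f(x)$ has a nondegenerate Gaussian limit. The error tends to $1/2$, which contradicts the bound for large $N$.

For $\beta=0$, we have $\widetilde{\boldsymbol K}_{\rm all}=\hat{\boldsymbol K}_\rho$, whose complexity is bounded by the case $\beta=1$ above. The claimed bound on the robust error is again $\tilde{\mathcal O}(N^{-1/2})$. The worst-case robust error is at least the clean error, so this bound fails as well. ∎
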